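# Sparse Loadings in the Generalized Eigenvalue Problem: Exact Minimax Error via Chebyshev Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading generalized eigenvector $v^*$ of a matrix pair $(A,B)$ comes with a second vector, the loading $Bv^*$, which records the variables on which the signal acts. High-dimensional theory assumes that $v^*$ is $s$-sparse, and then about $s\log d$ observations suffice in dimension $d$. We ask what happens when the loading is sparse instead. For discriminant analysis, inverse regression, and canonical correlation analysis with a response of fixed dimension, the answer is a staircase. With $n=d^{\alpha}$ observations, the minimax error tends to a positive constant that changes only at $\alpha=1/2,\,2/3,\,3/4,\dots$, and we give this constant in closed form. Consistency is possible with $n=o(d)$, but requires $n=d^{1-o(1)}$ even if $A$ is known and supported on two coordinates. A linear-time algorithm attains the exact constant. The lower bound rests on an exact recursion for the bidiagonal form of the data matrix. It shows that $o(d^{q/(q+1)})$ observations cannot distinguish certain covariance matrices whose first $q$ powers agree in a given diagonal entry.

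## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be positive semidefinite, let $B$ be positive definite, and let $\lambda_1>\lambda_2\ge\cdots$ be their generalized eigenvalues. Two vectors belong to $\lambda_1$:
$$
Av^*=\lambda_1Bv^*,\qquad u^*=Bv^*.
$$
They are the right and left eigenvectors of $B^{-1}A$. The *weight* $v^*$ says how to combine the variables to extract a signal. The *loading* $u^*$ says how the signal appears in the variables. A variable that carries no signal may have a large weight because it cancels noise elsewhere, so it is often the loading that has a scientific meaning (Haufe et al., 2014).

Tan et al. (2018) showed that a sparse weight can be estimated at the rate $\sqrt{s\log d/n}$ with no structural assumption on $B$. Their statistical analysis restricts $(A,B)$ to a small set of coordinates containing the support of $v^*$. This restriction preserves a sparse weight but not a sparse loading. It is therefore natural to ask how many observations are needed when $u^*$ is the sparse vector. The question does not arise in principal component analysis, where the two vectors coincide.

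We answer it exactly. Suppose that the eigenvalues of $B$ lie in $[1,\kappa]$ and that $(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)\ge\Delta$. For $q\ge1$, put
$$
\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \epsilon_q=\frac1{\cosh\{(q+1)\omega\}},
$$
$$
\theta_q=\begin{cases}\frac12\{\arcsin(\epsilon_q/\Delta)-\arcsin\epsilon_q\},&\epsilon_q<\Delta,\\[2pt] \pi/2,&\epsilon_q\ge\Delta.\end{cases}\tag{1}
$$
Our estimator takes $q$ steps of Chebyshev iteration on fresh batches of data. For fixed $q$ it satisfies
$$
\angle(\hat u,u^*)\le\underbrace{\theta_q}_{\text{approximation error}}+\underbrace{O_P\Big(\sqrt{d^{q-1}/n^q}\Big)+o_P(1)}_{\text{statistical error}} .
$$
We prove that no estimator improves on $\theta_q$ while $n\ll d^{1-1/(q+1)}$. Thus $\theta_q$ is the limiting minimax error throughout the range
$$
d^{1-1/q}\ll n\ll d^{1-1/(q+1)}.\tag{2}
$$

The theory of sparse generalized eigenvectors that we know of places the sparsity on the weights (Gao et al., 2015, 2017; Tan et al., 2018; Cai and Li, 2020; Gao and Ma, 2023). The work closest to ours concerns a scalar, the noise variance in regression with unknown design covariance. Verzelen and Gassiat (2018) showed that consistent estimation can fail when $n\le d^{1-c}$. Kong and Valiant (2018) reached accuracy $\epsilon$ with about $d^{1-c/\log(1/\epsilon)}$ observations and gave lower bounds of the same form. From them we take the idea of replacing an inverse covariance matrix by a polynomial that can be estimated without bias. The thresholds $d^{1-1/q}$ already occur in their upper bound. To our knowledge, the limiting error at a given exponent $\alpha$ has not been determined, even for that scalar. We obtain it for both the loading and the eigenvalue.

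Our lower bound uses two established ideas. One is the duality between polynomial approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2019). The other is the bidiagonalization of Gaussian matrices (Golub and Kahan, 1965; Dumitriu and Edelman, 2002). The new step is a recursion that tracks randomly oriented spikes through the bidiagonalization and gives the sharp threshold for every $q$. A different infinite sequence of transitions for Wishart matrices was found by Chételat and Wells (2019).

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_0$ for the number of nonzero entries, $\|u\|_H^2=u^\top Hu$, and $\mathrm{sym}(Z)=(Z+Z^\top)/2$. The matrix $Z_F$ is $Z$ with the rows outside $F$ set to zero, and $\Pi_V$ is the orthogonal projection onto $V$. Limits are taken as $d\to\infty$ with $n\le d$. Constants $C,C_0$ depend only on the fixed parameters $r,\kappa,\tau,\Delta$ of Section 2, and never on $q$. Probability bounds are uniform over the parameter class.

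## 2 Sparse Loadings and Their Applications

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R^r$, where
$$
x=My+\varepsilon,\qquad \varepsilon\sim N(0,B)\ \text{independent of }y,\qquad A=MM^\top.\tag{3}
$$
Here $r\ge2$ is fixed, and $y$ has a fixed law with mean zero and identity covariance.

**Example 1. Fisher's discriminant analysis:** Let $y$ be the centered and whitened indicator of $r+1$ classes. Then $A$ and $B$ are the between-class and within-class covariances. The vector $u^*$ lists the within-class covariances of the variables with the leading discriminant score. It is sparse whenever the class means differ in few coordinates.

**Example 2. Canonical correlation analysis:** Let $y$ be Gaussian. Then $\Sigma_x=A+B$, the first canonical direction for $x$ is $v^*$, and the canonical loading is $\Sigma_xv^*=(1+\lambda_1)u^*$.

**Example 3. Inverse regression:** Let $y$ consist of whitened slice indicators or other functions of a response, as in Cook (2007). Then $u^*$ is proportional to the covariance of $x$ with the first sufficient predictor.

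The nonzero generalized eigenvalues are the nonzero eigenvalues of the $r\times r$ matrix
$$
H=M^\top B^{-1}M.
$$
If $w^*$ is its leading unit eigenvector, we may take $u^*=Mw^*$.

Fix $\tau\ge\kappa>1$ and $\Delta\in(0,1)$, and let $s\ge2$. Let $\mathcal P$ be the class of $(M,B)$ with
$$
I\preceq B\preceq\kappa I,\qquad \tau^{-1}\le\lambda_1\le\tau,\qquad \frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\ge\Delta,\qquad \|u^*\|_0\le s .
$$
The other loadings may be dense. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $M$ has at most $s$ nonzero rows.

Our loss is the angle $\angle(u,u^*)\in[0,\pi/2]$ in the inner product of $B^{-1}$:
$$
\sin\angle(u,u^*)=\min_{t\in\mathbb R}\frac{\|u^*-tu\|_{B^{-1}}}{\|u^*\|_{B^{-1}}}.
$$
It is invariant under linear changes of variables, and its sine is within a factor $\sqrt\kappa$ of the Euclidean one.

## 3 Methodology and Algorithm

Let $T_{q+1}$ be the Chebyshev polynomial of degree $q+1$. Since $T_{q+1}\{(\kappa+1)/(\kappa-1)\}=1/\epsilon_q$, the identity
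$$
1-tf_q(t)=\epsilon_qT_{q+1}\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)=\prod_{j=0}^q\Big(1-\frac t{t_j}\Big)\tag{4}
$$
defines a polynomial $f_q$ of degree $q$ and nodes $t_j\in(1,\kappa)$. It gives
$$
(1-\epsilon_q)B^{-1}\preceq f_q(B)\preceq(1+\epsilon_q)B^{-1}.\tag{5}
$$
Algorithm 1 estimates $M^\top f_q(B)M$ on the directions $w$ for which $Mw$ is nearly sparse. It uses
$$
\zeta=\sqrt{\frac{s\log d}{n}}+\frac{\sqrt d}{n}\quad\text{on }\mathcal P,\qquad\qquad \zeta=\sqrt{\frac{s\log d}{n}}\quad\text{on }\mathcal P_0 .
$$

Split the sample into four equal parts. The first three give least squares estimates $\hat M^{(1)},\hat M^{(2)},\hat M^{(3)}$. In the fourth, orthonormal contrasts that annihilate the $y$'s give $\lfloor n/4\rfloor-r$ independent $N(0,B)$ vectors. Divide these into $q$ batches of size $N\ge n/(8q)$, with sample second-moment matrices $\hat B_1,\dots,\hat B_q$.

**Algorithm 1** (Truncated Chebyshev iteration).

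1. Let $F$ index the rows of $\hat M^{(1)}$ with norm at least $\delta=\sqrt{\zeta/s}$. Set $\tilde M=\hat M^{(1)}_F$.
2. Let $\hat V$ be spanned by the eigenvectors of $\hat R=\mathrm{sym}(\hat M_{F^c}^{(2)\top}\hat M^{(3)}_{F^c})$ with eigenvalue at most $\sqrt\zeta$. On $\mathcal P_0$, take $\hat V=\mathbb R^r$ instead.
3. Set $W_0=\tilde M/t_0$ and $W_j=W_{j-1}+(\tilde M-\hat B_jW_{j-1})/t_j$ for $j=1,\dots,q$.
4. Set $\hat P=\mathrm{sym}(\tilde M^\top W_q)$. Let $\hat w$ maximize $w^\top\hat Pw$ over unit vectors in $\hat V$, with $\hat w=0$ if $\hat V=\{0\}$.

**Output:** $\hat u=\tilde M\hat w$ and $\hat\lambda=\hat w^\top\hat P\hat w$.

No $d\times d$ matrix needs to be formed, and the total cost is $O(nd)$. When $n\ll d$, the iterate $W_q$ is mostly noise. Step 4 uses only its inner products with $\tilde M$, which can still be accurate.

## 4 Theoretical Results

We start with the upper bound. The degree $q$ may depend on $d$.

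**Theorem 1.** *There is a constant $C_0$ such that, if $\zeta\to0$ and $\eta:=d^{-1}(C_0qd/n)^q\to0$, then on either class*
$$
\angle(\hat u,u^*)\le\theta_q+O_P(\eta^{1/2}+\zeta^{1/4}),\qquad |\hat\lambda/\lambda_1-1|\le\epsilon_q+O_P(\eta^{1/2}+\zeta^{1/4}).
$$

### 4.1 A Matching Lower Bound

**Theorem 2.** *There is a constant $C_0$ with the following property. Suppose that $n\to\infty$, $n=o(d/\log^2d)$, $1\le q\le\log d$, and $d(C_0n/d)^{q+1}\to0$. Let $\hat u,\hat\lambda$ be any estimators.*

*(a) If $\epsilon_q<\Delta$, then $\liminf\sup_{\mathcal P_0}\Pr\{\angle(\hat u,u^*)\ge c\,\theta_q\}\ge1/2$ for every $c<1$.*

*(b) If $\epsilon_q\ge\Delta$, then $\liminf\sup_{\mathcal P_0}\Pr\{\angle(\hat u,u^*)>\theta\}>0$ for every $\theta<\pi/2$.*

*(c) $\liminf\sup_{\mathcal P_0}\Pr\{|\hat\lambda/\lambda_1-1|\ge\epsilon_q\}\ge1/2$.*

*Each statement holds even for a single known $M$ with at most two nonzero rows.*

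Theorem 2 is derived from the next proposition, which is the main technical result. To a probability measure $\nu$ on $[1,\kappa]$ with at most $m$ atoms, Appendix E attaches a matrix $J_\nu$ of order $m+1$ such that
$$
I\preceq J_\nu\preceq\kappa I,\qquad f(J_\nu)_{11}=\int f\,d\nu\quad\text{for every function }f.\tag{6}
$$
Let $O$ be Haar distributed among the orthogonal matrices of order $p+1$ that fix $e_1$. Draw $n$ independent vectors from $N\{0,O(J_\nu\oplus I)O^\top\}$, and let $\mathbb Q_\nu$ be their joint law, averaged over $O$.

**Proposition 1.** *Let $m\le\min(p,3\log p)$ and $q\ge1$. If $\nu$ and $\nu'$ have the same first $q$ moments, then*
$$
\mathrm{TV}(\mathbb Q_\nu,\mathbb Q_{\nu'})^2\le C\Big\{p\Big(\frac{Cn}p\Big)^{q+1}+\frac{n\log^2p}p+e^{-n}\Big\}.
$$

Define the *minimax radius* of a class as the infimum of the angles $\theta$ for which some estimator has $\sup\Pr\{\angle(\hat u,u^*)>\theta\}\to0$.

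**Corollary 1.** *Fix $q\ge1$, and assume (2) and $s\log d=o(n)$. The minimax radius of $\mathcal P_0$ is exactly $\theta_q$. If $q\ge2$, so is that of $\mathcal P$.*

For example, $\kappa=9$ and $\lambda_1\ge2\lambda_2$ give the following values of (1).

| $\log n/\log d$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| Minimax angle for $u^*$ | $90^\circ$ | $16.7^\circ$ | $7.4^\circ$ | $3.6^\circ$ |
| Minimax relative error for $\lambda_1$ | $0.471$ | $0.246$ | $0.125$ | $0.062$ |

The steps accumulate at $\alpha=1$. The next result describes that region.

**Corollary 2.** *Assume $s\log d=o(n)$. On either class, $u^*$ can be estimated consistently if and only if $\log n/\log d\to1$. If in addition $\log(d/n)\gg\log\log d$ and $s\le d^{1-c}$ for some $c>0$, then the smallest error attainable with probability tending to one is*
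$$
\exp\Big\{-(1+o(1))\,\omega\,\frac{\log d}{\log(d/n)}\Big\}.
$$

### 4.2 Application to Pairs of Full Rank

A sublinear sample size also suffices when $A$ has full rank, although here we claim neither a sharp constant nor a fast algorithm.

**Proposition 2.** *Let $A$ and $B$ have eigenvalues in $[1,\kappa]$, with $(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)\ge\Delta$ and $\|u^*\|_0\le s$. Suppose that we have $n$ observations from each of $N(0,A)$ and $N(0,B)$. If $q$ is fixed and $s^2(\log d)^{2q}d^{q-1}=o(n^q)$, then some estimator satisfies*
$$
\sin^2\angle(\hat u,u^*)\le\frac{2\epsilon_q}{\Delta(1-\epsilon_q)^2}+o_P(1).
$$

This covers Gaussian canonical correlation analysis with two high-dimensional blocks and a cross-covariance of any rank. In the formulation of Tan et al. (2018), $B$ is the block diagonal part of the joint covariance $\Sigma$, and $A=\Sigma-B$. The pair $(\Sigma+B,B)$ has the same eigenvectors, and both its matrices have spectrum in $[1,3\kappa]$ when $B$ has spectrum in $[1,\kappa]$. Taking the two blocks from different observations gives a draw from $N(0,B)$. Adding a third observation gives a draw from $N(0,\Sigma+B)$.

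## 5 Discussion

The two sparsity assumptions have very different costs. A sparse weight depends on a small block of $B$, which the data estimate directly. A sparse loading depends on a small block of $B^{-1}$, which the data approach only through powers of $B$. Each further power needs a larger exponent in the sample size. The cost vanishes when $A$ has rank one, which corresponds to $\Delta=1$ in (1). It is therefore absent for two classes and present for three.

We have not determined the limiting error at the jumps $n\asymp d^{1-1/q}$, or the rate when $d/n$ is at most polylogarithmic. For the larger class $\mathcal P$ with $n\ll\sqrt d$, we have proved only the lower bound.

## A Proof of Theorem 1

We use two lemmas, proved in Appendix D. The first controls the noise in Step 3. The second is a sharp relative perturbation bound.

**Lemma 1.** *Let $a,b\in\mathbb R^d$ be fixed, and run Step 3 with $b$ in place of $\tilde M$. For a suitable $C_0$,*
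$$
\mathbb E\{a^\top W_q-a^\top f_q(B)b\}^2\le\eta\,\|a\|^2\|b\|^2 .
$$

**Lemma 2.** *Let $\epsilon_q<\Delta$ and $(1-\epsilon_q)H\preceq P\preceq(1+\epsilon_q)H$. If $w$ maximizes $w^\top Pw$ over the unit vectors of a subspace containing $w^*$, then $\angle(Mw,u^*)\le\theta_q$.*

The hypotheses of the theorem give $q\le\log d=o(n)$, so the batches are well defined. Also $\|M\|^2\le\kappa\tau$.

**Truncation.** With probability tending to one, the matrix $\sum y_iy_i^\top$ in each part is at least $(n/8)I$. Condition on such $y$'s. Each $\hat M^{(l)}-M$ is then a centered Gaussian matrix whose covariance has norm at most $8\kappa/n$. Hence, with probability tending to one, all rows of $\hat M^{(1)}-M$ have norm at most
$$
C\sqrt{\log d/n}\le C\sqrt\zeta\,\delta\le\delta/2 .
$$
On this event $|F|\le4\|M\|_{\mathrm F}^2/\delta^2$, and the rows of $M$ outside $F$ have norm at most $2\delta$. Since $Mw^*$ is $s$-sparse,
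$$
\|\tilde M-M_F\|_{\mathrm F}^2\le C\zeta,\qquad \|M_{F^c}w^*\|^2\le4s\delta^2=4\zeta.\tag{7}
$$

**The subspace $\hat V$.** Write $\Pi=\Pi_{\hat V}$. We claim that
$$
\|(I-\Pi)w^*\|+\|(\tilde M-M)\Pi\|=O_P(\zeta^{1/4}).\tag{8}
$$
On $\mathcal P_0$ this follows from (7), because $\Pi=I$ and $\|M_{F^c}\|_{\mathrm F}^2\le4\zeta$.

On $\mathcal P$, let $R=M_{F^c}^\top M_{F^c}$. The set $F$ and the errors in $\hat M^{(2)},\hat M^{(3)}$ are independent. Expanding the product gives
$$
\mathbb E\|\hat R-R\|_{\mathrm F}^2\le C(1/n+d/n^2)\le C\zeta^2 .
$$
Thus $\hat R\succeq-O_P(\zeta)I$ and, by (7), $w^{*\top}\hat Rw^*=O_P(\zeta)$. The eigenvalues of $\hat R$ on $\hat V^\perp$ exceed $\sqrt\zeta$, so $\sqrt\zeta\,\|(I-\Pi)w^*\|^2=O_P(\zeta)$. Moreover $\|M_{F^c}\Pi\|^2\le\sqrt\zeta+O_P(\zeta)$. Together with (7), this proves (8).

**Conclusion.** Let $P=M^\top f_q(B)M$ and $\rho=\eta^{1/2}+\zeta^{1/4}$. Apply Lemma 1 conditionally to the columns of $\tilde M$. With (8) and $\|f_q(B)\|\le2$, it gives $\|\Pi(\hat P-P)\Pi\|=O_P(\rho)$.

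Let $V$ be spanned by $w^*$ and $\hat V\cap(w^*)^\perp$. When $\Pi w^*\ne0$, we have $\|\Pi_V-\Pi\|=\|(I-\Pi)w^*\|$. Therefore
$$
\|\Pi\hat P\Pi-\Pi_VP\Pi_V\|=O_P(\rho).
$$
By (5), the largest eigenvalue of $\Pi_VP\Pi_V$ lies between $(1-\epsilon_q)\lambda_1$ and $(1+\epsilon_q)\lambda_1$. Weyl's inequality gives the claim for $\hat\lambda$.

The claim for $\hat u$ is trivial if $\epsilon_q\ge\Delta$. Otherwise, the second eigenvalue of $\Pi_VP\Pi_V$ is at most $(1+\epsilon_q)\lambda_2$, so its eigengap is at least $(\Delta-\epsilon_q)/\tau$. This is bounded below over all admissible $q$, because $\epsilon_q$ decreases in $q$. By the Davis–Kahan theorem, $\pm\hat w$ is within $O_P(\rho)$ of the leading unit eigenvector $w$ of $\Pi_VP\Pi_V$. By (8), $\pm\hat u=Mw+O_P(\rho)$. Finally, $\|Mw\|^2_{B^{-1}}\ge\lambda_1(1-\epsilon_q)/(1+\epsilon_q)$ is bounded below, and Lemma 2 completes the proof. ∎

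## B Proof of Theorem 2

Write $\epsilon=\epsilon_q$.

**Two measures.** Let $s_0<\dots<s_{q+1}$ be the points of $[1,\kappa]$ at which (4) equals $\epsilon,-\epsilon,\epsilon,\dots$ in turn. The divided-difference weights $1/\prod_{i\ne j}(s_j-s_i)$ alternate in sign and annihilate polynomials of degree at most $q$. Their normalized absolute values on the even and odd points therefore define probability measures $\nu_+$ and $\nu_-$ with the same first $q$ moments. On the support of $\nu_\pm$ we have $f_q(t)=(1\mp\epsilon)/t$. Since $f_q$ has the same integral under both measures,
$$
h_\pm:=\int t^{-1}d\nu_\pm=h(1\pm\epsilon)\quad\text{for some }h>0 .
$$

**The priors.** Take $m=q+2$ and $p=\lfloor d/2\rfloor-1$. For signs $i,j$, form the $d\times d$ matrix $J_{\nu_i}\oplus J_{\nu_j}\oplus I$. Order the coordinates so that the first coordinates of the two blocks become $e_1$ and $e_2$. Conjugate by a Haar orthogonal matrix fixing $e_1,e_2$, and call the result $B_{ij}$. By (6), $I\preceq B_{ij}\preceq\kappa I$, and the upper left $2\times2$ block of $B_{ij}^{-1}$ is
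$$
H_0=\mathrm{diag}(h_i,h_j).
$$
Let $\mathbb Q_{ij}$ be the resulting law of the $n$ noise vectors. It is obtained from $\mathbb Q_{\nu_i}\otimes\mathbb Q_{\nu_j}$ by appending at most one independent coordinate and applying a random rotation. By Proposition 1, the four laws $\mathbb Q_{ij}$ are within $o(1)$ of one another in total variation.

In each part below we fix one $M$, with $A=A_0\oplus0$ and $A_0$ of order two. The laws of the data are then also within $o(1)$. The loading is the leading eigenvector of $A_0H_0$ and lies in $E=\mathrm{span}(e_1,e_2)$.

**Reduction to the plane.** Write $\hat u=a+b$ with $a\in E$ and $b\perp E$. We have $B^{-1}E\subset E+\mathcal U$, where $\mathcal U$ is a uniformly random $2m$-dimensional subspace of $E^\perp$. Fix a small $\varrho>0$, and let $\mathcal E$ be the event $\|\Pi_{\mathcal U}b\|>\varrho\|b\|$.

Consider a reference law under which the noise is $N(0,I)$ and independent of the rotation. There $b$ is independent of $\mathcal U$, so concentration on the sphere gives $\Pr_{\rm ref}(\mathcal E)\le e^{-c(\varrho)d}$. The Kullback–Leibler divergence of the true joint law from the reference law is at most $\frac n2\mathrm{tr}(B-I)=O(nm)=o(d)$. Hence
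$$
\Pr(\mathcal E)\le\frac{\mathrm{KL}+\log2}{\log\{1/\Pr_{\rm ref}(\mathcal E)\}}\to0 .
$$
Outside $\mathcal E$, every $z\in E$ satisfies $|z^\top B^{-1}b|\le\kappa\varrho\|z\|_{B^{-1}}\|b\|_{B^{-1}}$. It follows that $\|z-tb\|_{B^{-1}}^2\ge(1-\kappa^2\varrho^2)\|z\|_{B^{-1}}^2$ for all $t$. Taking $z=u^*-ta$, and recalling that $\varrho$ is arbitrary, we obtain
$$
\sin\angle(\hat u,u^*)\ge\{1-o_P(1)\}\sin\angle(a,u^*).\tag{9}
$$

**Part (a).** Let $g_1=(e_1+e_2)/\sqrt2$, $g_2=(e_1-e_2)/\sqrt2$ and $\psi=\arcsin\epsilon$. Define $t\in(0,1)$ by $t^2\cos^2\psi=\Delta^2-\epsilon^2$, and take
$$
A_0\propto(1+t)g_1g_1^\top+(1-t)g_2g_2^\top .
$$
Under $B_{+-}$, the vectors $g_1,g_2$ have unit length and inner product $\epsilon$ with respect to $H_0/h$. Identify this plane isometrically with $\mathbb C$, so that $g_1=1$ and $g_2=e^{\mathrm i(\pi/2-\psi)}$. Then $A_0H_0$ is a multiple of a self-adjoint operator with eigenvalues $1\pm|z|$ and leading eigenvector at angle $\frac12\arg z$, where
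$$
z=\tfrac12\{(1+t)+(1-t)e^{\mathrm i(\pi-2\psi)}\}=e^{-\mathrm i\psi}(t\cos\psi+\mathrm i\sin\psi).
$$
Here $|z|=\Delta$ and $\arg z=2\theta_q$. The case $B_{-+}$ is the mirror image under $g_2\mapsto-g_2$. After scaling $A_0$ so that $\lambda_1=1$, both priors are supported on $\mathcal P_0$.

Under $B_{+-}$, a line at angle less than $\theta_q$ from $u^*$ has argument in $(0,2\theta_q)\subset(0,\pi/2-\psi)$. So $\angle(a,u^*)<\theta_q$ forces $(g_1^\top a)(g_2^\top a)>0$. Under $B_{-+}$ it forces the opposite sign. The two probabilities of $\angle(a,u^*)\ge\theta_q$ therefore sum to at least $1-o(1)$. Since $\theta_q\le\pi/4$, (9) gives (a).

**Part (b).** Take $A_0\propto I_2$ with $\lambda_1=1$. Conjugate $B_{+-}$ by the rotation $R_\varphi$ of $E$ through a uniformly random angle $\varphi$. The relative gap is $\epsilon\ge\Delta$, and $u^*\propto R_\varphi e_1$.

The law $\mathbb Q_{++}$ is invariant under $R_\varphi$. Indeed, $J_{\nu_+}\otimes I_2$ commutes with $I\otimes R_\varphi$, and the part of this rotation that acts on $E^\perp$ is absorbed by the Haar matrix. So for every $\varphi$, the law of the noise is within the same $o(1)$ of $\mathbb Q_{++}$, and $a$ is asymptotically independent of $\varphi$.

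If $a=0$, then $\angle(a,u^*)=\pi/2$. Otherwise the Euclidean angle $\varphi'$ between $a$ and $u^*$ is asymptotically uniform, and
$$
\tan\angle(a,u^*)=(h_-/h_+)^{1/2}|\tan\varphi'|\ge\kappa^{-1/2}|\tan\varphi'| .
$$
The proof of (9) is unaffected by $R_\varphi$, and (b) follows.

**Part (c).** Take $A_0=e_1e_1^\top$. Then $\lambda_1=h(1\pm\epsilon)\in[1/\kappa,1]$ under $B_{+-}$ and $B_{-+}$ respectively, and $\lambda_2=0$. A relative error below $\epsilon$ forces $\hat\lambda>h(1-\epsilon^2)$ in the first case and $\hat\lambda<h(1-\epsilon^2)$ in the second. The two error probabilities thus sum to at least $1-o(1)$. ∎

## C Proofs of Corollaries 1 and 2

For fixed $q$, condition (2) says that $d^{q-1}/n^q\to0$ and $n^{q+1}/d^q\to0$. Also $\zeta\to0$ on $\mathcal P_0$, and on $\mathcal P$ if $q\ge2$. Both theorems apply, which proves Corollary 1.

If $\log n/\log d\to1$, Theorem 1 applies with $q\to\infty$ slowly enough, and then $\theta_q\to0$. Otherwise $n\le d^\alpha$ along a subsequence for some $\alpha<1$. Theorem 2 with a large fixed $q$ then rules out consistency.

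For the rate, put $Q=\log d/\log(d/n)$, so that $Q\to\infty$ and $Q=o(\log d)$. By (1), $\theta_q=e^{-\omega q+O(1)}$. Fix $\gamma\in(0,1)$. For $q=\lfloor(1-\gamma)Q\rfloor$ we have $\eta=d^{-\gamma+o(1)}$, and $\zeta$ is at most a fixed negative power of $d$. Since $\theta_q=d^{-o(1)}$, Theorem 1 gives error at most $\{1+o_P(1)\}\theta_q$. For $q=\lceil(1+\gamma)Q\rceil$, the hypotheses of Theorem 2(a) hold. Let $\gamma\to0$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

For fixed vectors $a,w$, the Gaussian fourth-moment formula gives
$$
\mathbb E\{a^\top(\hat B_j-B)w\}^2\le2\kappa^2\|a\|^2\|w\|^2/N.\tag{10}
$$
Summing over the coordinate vectors $a$ gives $\mathbb E\|(\hat B_j-B)w\|^2\le2\kappa^2d\|w\|^2/N$. Since $\hat B_j$ is independent of $W_{j-1}$ and $N\le d$, induction yields $\mathbb E\|W_j\|^2\le(Cd/N)^j\|b\|^2$.

Next, $b-B\,\mathbb EW_j=\prod_{i\le j}(I-B/t_i)\,b$, so $\mathbb EW_q=f_q(B)b$ by (4). Subtracting the recursion for the mean gives
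$$
W_q-\mathbb EW_q=-\sum_{j=1}^qt_j^{-1}\Big\{\prod_{i>j}(I-B/t_i)\Big\}(\hat B_j-B)W_{j-1}.
$$
The summands are martingale differences, and the product in braces has norm at most $\kappa^{q-j}$. By (10), the variance of $a^\top W_q$ is at most
$$
\sum_{j=1}^q\frac{2\kappa^{2(q-j+1)}}N\Big(\frac{Cd}N\Big)^{j-1}\|a\|^2\|b\|^2\le\frac1d\Big(\frac{C'd}N\Big)^q\|a\|^2\|b\|^2 .
$$
Now use $N\ge n/(8q)$. ∎

### D.2 Proof of Lemma 2

We may assume $w\ne\pm w^*$. Compress $H$ and $P$ to the plane spanned by $w^*$ and $w$. In an orthonormal basis starting with $w^*$, we have $H=\mathrm{diag}(\lambda_1,\lambda')$ with $0\le\lambda'\le\lambda_2$, and $w$ is the leading eigenvector of $P$. If $\lambda'=0$, the angle is zero. Otherwise write $P=H^{1/2}(I+Z)H^{1/2}$ with $\|Z\|\le\epsilon_q$, and put $z=H^{1/2}w$.

The angle $\theta=\angle(Mw,u^*)$ is the Euclidean angle between $z$ and the first axis. The vector $H^{-1}z$ lies in the same quadrant as $z$, at an angle $\theta'\ge\theta$ with $\tan\theta'=(\lambda_1/\lambda')\tan\theta$. Hence
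$$
\sin(\theta'-\theta)=D\sin(\theta'+\theta),\qquad D=\frac{\lambda_1-\lambda'}{\lambda_1+\lambda'}\ge\Delta .
$$
The eigenvector equation says that $(I+Z)z$ is a positive multiple of $H^{-1}z$. Therefore $\psi:=\theta'-\theta\le\arcsin\epsilon_q$, and $\sin(\theta'+\theta)\le\epsilon_q/\Delta<1$.

The same holds with $tZ$ in place of $Z$, for $0\le t\le1$. Along this path the leading eigenvalue stays simple, because $(1-\epsilon_q)\lambda_1>(1+\epsilon_q)\lambda'$. So $\theta'+\theta$ varies continuously, starts at zero, and never equals $\pi/2$. Thus $\theta'+\theta<\pi/2$, and
$$
2\theta=\arcsin(D^{-1}\sin\psi)-\psi\le\arcsin(\Delta^{-1}\sin\psi)-\psi .
$$
The right side increases in $\psi$ and equals $2\theta_q$ at $\psi=\arcsin\epsilon_q$. ∎

## E Proof of Proposition 1

We may assume that $n\log^2p/p$ is below a small constant, since otherwise the bound is trivial.

**The matrix $J_\nu$.** Let $\tilde\nu$ be the symmetric law of $\pm\sqrt{t-1}$, where $t\sim\nu$. Its Jacobi matrix has zero diagonal and off-diagonal entries $b_1,b_2,\dots$. Pad it with zeros to a matrix $\mathcal J$ indexed by $0,\dots,2m$. Let $L$ be the submatrix with even rows and odd columns, and set $J_\nu=I+LL^\top$. Since $LL^\top$ is the even block of $\mathcal J^2$, (6) holds.

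The first row of $L$ is $b_1e_1^\top$. The other rows form an upper bidiagonal $m\times m$ matrix $\Theta$, with $\Theta_{jj}=b_{2j}$ and $\Theta_{j,j+1}=b_{2j+1}$. The entries $b_1,\dots,b_q$ are determined by the moments of $\tilde\nu$ up to order $2q$. They are therefore the same for $\nu$ and $\nu'$.

**A Gaussian frame.** Under $\mathbb Q_\nu$ the covariance is $I+\Lambda\Lambda^\top$, with $\Lambda=\mathrm{diag}(1,V)L$ and $V$ a uniform $p\times m$ orthonormal frame. We replace $V$ by $U/\sqrt p$, where $U$ is standard Gaussian.

To bound the cost, couple the two by taking $V$ to be the polar factor of $U$. Put $t=\|U^\top U/p-I\|_{\mathrm F}$, so that $\mathbb Et^2=m(m+1)/p$. The two covariances differ by at most $C(t+t^2)$ in Frobenius norm. Centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$ have divergence at most $\|\Sigma-\Sigma'\|_{\mathrm F}^2/2$. By Pinsker's inequality, the replacement costs at most
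$$
\mathbb E\min\{1,C\sqrt n\,(t+t^2)\}\le Cm\sqrt{n/p}
$$
in total variation, which is within the claimed bound.

**An exact recursion.** For $c\in\mathbb R^m$ and $K\in\mathbb R^{m\times m}$, let $\mathcal D(N,N';c,K)$ be the law of
$$
z=Gc+e\in\mathbb R^N,\qquad Z=GK^\top U^\top+E\in\mathbb R^{N\times N'},
$$
where $G,U,e,E$ have independent standard Gaussian entries. The first column and the remaining columns of the data matrix have law $\mathcal D(n,p;c_1,K_1)$, with $c_1=b_1e_1$ and $K_1=\Theta/\sqrt p$.

Put $\alpha=\|z\|$, which has the law of $(1+\|c\|^2)^{1/2}\chi_N$. Define
$$
\mu(c)=\frac c{1+\|c\|^2},\qquad S(c)=(I+cc^\top)^{-1/2}.
$$
Given $z$, Gaussian conditioning gives $G=z\mu(c)^\top+\tilde GS(c)$ with $\tilde G$ standard Gaussian. Choose an orthogonal $O$, depending only on $z$, with $Oz=\alpha e_1$. Write
$$
O\tilde G=\begin{pmatrix}\xi^\top\\ G'\end{pmatrix},\qquad OZ=\begin{pmatrix}z'^\top\\ Z'^\top\end{pmatrix}.
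$$
Then
$$
z'=UK\{\alpha\mu(c)+S(c)\xi\}+e',\qquad Z'=UKS(c)G'^\top+E',
$$
where $\xi,G',U,e',E'$ are standard Gaussian and independent of one another and of $z$. Given $z$ and $\xi$, the pair $(z',Z')$ therefore has a law of the same form, with dimensions $(N',N-1)$.

Repeating this step produces $\alpha_1,\dots,\alpha_{2n}$. Given the past,
$$
\begin{aligned}
\alpha_k&\sim(1+\|c_k\|^2)^{1/2}\chi_{N_k},\\
c_{k+1}&=K_k\{\alpha_k\mu(c_k)+S(c_k)\xi_k\},\qquad K_{k+1}=S(c_k)K_k^\top,
\end{aligned}\tag{11}
$$
where $N_{2j-1}=n-j+1$, $N_{2j}=p-j+1$, and the $\xi_k$ are fresh $N(0,I_m)$ vectors.

These steps are the Golub–Kahan reduction. A transformation $(z,Z)\mapsto(O_1z,O_1ZO_2)$ with orthogonal $O_1,O_2$ takes $z$ to $\alpha_1e_1$, and takes $Z$ to the lower bidiagonal matrix with entries $\alpha_2,\dots,\alpha_{2n}$. The law of the data is invariant under all such transformations. The data can thus be generated from $(\alpha_k)$ by independent Haar rotations, in the same way for $\nu$ and $\nu'$. It suffices to compare the two laws of $(\alpha_k)$.

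**Bounds on the recursion.** Put $\phi=\sqrt{n/p}$ and $\sigma=C\sqrt{\log p/p}$; both are small. Except with probability $1/p$, we have $\|\xi_k\|\le\sigma\sqrt p$ for all $k$. Fix such a sequence $(\xi_k)$, the same for $\nu$ and $\nu'$. Then $c_k$ is a function of $\alpha_1,\dots,\alpha_{k-1}$, and the first line of (11) still gives the conditional law of $\alpha_k$.

In the update for $c_{k+1}$, replace $\alpha_k$ by $\min(\alpha_k,a_k)$, where $a_k^2=5(1+\kappa)n$ for odd $k$ and $a_k^2=5(1+\kappa)p$ for even $k$. Since $\|S(c)\|\le1$, we have $\|K_k\|\le\sqrt{\kappa/p}$. With $\beta=\sqrt{5\kappa(1+\kappa)}$, it follows that
$$
\|c_{k+1}\|\le\gamma_k\|c_k\|+\sqrt\kappa\,\sigma,\qquad \gamma_k=\begin{cases}\beta\phi,&k\text{ odd},\\ \beta,&k\text{ even}.\end{cases}
$$
We may assume $\gamma_k\gamma_{k+1}=\beta^2\phi\le1/2$. Let $\bar c_k,\bar K_k$ follow the same capped recursion, with the same $\alpha$'s and with all $\xi_k=0$. For every sequence of $\alpha$'s,
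$$
\|\bar c_k\|\le\sqrt\kappa\,(\beta^2\phi)^{\lfloor k/2\rfloor},\qquad \|c_k\|\le\sqrt\kappa\,(\beta^2\phi)^{\lfloor k/2\rfloor}+C\sigma.\tag{12}
$$
Together with $\|c_1\|\le\sqrt\kappa$, this gives $\|c_k\|^2\le\kappa$ for all $k$. Since $\Pr(\chi_N^2>5N')\le e^{-N'}$ for $N\le N'$, the caps change each law of $(\alpha_k)$ by at most $2ne^{-n}$ in total variation.

We next compare $c_k$ with $\bar c_k$. Let $\delta_k=\|c_k-\bar c_k\|$ and $D=\max_k\delta_k$. The map $\mu$ is $1$-Lipschitz, and $S$ is $C$-Lipschitz on the ball of radius $\sqrt\kappa$. So $\|K_k-\bar K_k\|\le C(k-1)D/\sqrt p$. By (12), $(k-1)\|\bar c_k\|\le C\phi$, and hence
$$
\delta_{k+1}\le\gamma_k\delta_k+a_k\|K_k-\bar K_k\|\,\|\bar c_k\|+\sqrt\kappa\,\sigma\le\gamma_k\delta_k+C(\phi D+\sigma).
$$
Since $\delta_1=0$ and $\gamma_k\gamma_{k+1}\le1/2$, we get $D\le C(\phi D+\sigma)$. As $\phi$ is small,
$$
\|c_k-\bar c_k\|\le C\sigma\quad\text{for all }k.\tag{13}
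$$

**The first $q$ steps agree.** From now on primes refer to $\nu'$, evaluated at the same $\alpha$'s. We claim that
$$
\bar c_k=\bar c_k'\quad\text{for }k\le q.\tag{14}
$$
Let $V_k$ be spanned by the first $\lceil k/2\rceil$ coordinate vectors. Let $\Theta_k$ be $\Theta$ for odd $k$ and $\Theta^\top$ for even $k$. By the bidiagonal form, $\Theta_k$ maps $V_k$ into $V_{k+1}$, and its restriction to $V_k$ involves only $b_2,\dots,b_{k+1}$.

Suppose that $\bar c_j=\bar c_j'\in V_j$ for all $j\le k$, where $k<q$. This holds for $k=1$. By (11), $\sqrt p\,\bar K_k$ is $\Theta_k$ multiplied on the left and right by matrices $S(\bar c_j)$ with $j<k$. These factors are common to $\nu$ and $\nu'$. They preserve $V_k$ and $V_{k+1}$, because $S(c)$ preserves every subspace containing $c$. Since $\mu(\bar c_k)\in V_k$, we obtain $\bar c_{k+1}=\bar c_{k+1}'\in V_{k+1}$. This proves (14).

**The divergence.** For $v,v'\ge1$,
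$$
\mathrm{KL}(v\chi_N^2\,\|\,v'\chi_N^2)=\frac N2\Big(\frac v{v'}-1-\log\frac v{v'}\Big)\le\frac N2(v-v')^2 .
$$
By the chain rule, the divergence between the two capped laws is at most $\frac12\mathbb E\sum_kN_kD_k^2$, where $D_k=\|c_k\|^2-\|c_k'\|^2$. We have $D_1=0$. By (12)–(14),
$$
|D_k|\le\begin{cases}C\sigma\{(\beta^2\phi)^{\lfloor k/2\rfloor}+\sigma\},&2\le k\le q,\\[2pt] C\{(\beta^2\phi)^{2\lfloor k/2\rfloor}+\sigma^2\},&k>q.\end{cases}
$$
Since $N_k\le p$ for all $k$ and $N_k\le p\phi^2$ for odd $k$, we have $N_k(\beta^2\phi)^{4\lfloor k/2\rfloor}\le p(\beta^2\phi)^{2k}$. The divergence is therefore at most
$$
C\Big\{p\sigma^2\phi^2+np\sigma^4+p\sum_{k>q}(\beta^2\phi)^{2k}\Big\}\le C\Big\{\frac{n\log^2p}p+p\Big(\frac{\beta^4n}p\Big)^{q+1}\Big\}.
$$
Apply Pinsker's inequality and average over $(\xi_k)$. Adding the errors from the Gaussian frame, the caps and the exceptional $\xi$'s proves the proposition. ∎

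## F Proof of Proposition 2

Run Step 3 with $I_d$ in place of $\tilde M$ on each sample, and call the outputs $\hat P_A$ and $\hat P_B$. Let $\hat u$ minimize $u^\top\hat P_Au/u^\top\hat P_Bu$ over $s$-sparse unit vectors.

Each entry of $\hat P_B-f_q(B)$ is a Gaussian polynomial of degree at most $2q$. By Lemma 1, its second moment is at most $\eta=O(d^{q-1}/n^q)$. Gaussian hypercontractivity states that the $L_k$ norm of such a polynomial is at most $(k-1)^q$ times its $L_2$ norm, for $k\ge2$. Taking $k=\log d$ shows that the largest entry is $O_P\{(\log d)^q\eta^{1/2}\}=o_P(1/s)$. By (5), uniformly over $s$-sparse $u\neq0$,
$$
\Big|\frac{u^\top\hat P_Bu}{u^\top B^{-1}u}-1\Big|\le\epsilon_q+o_P(1),
$$
and the same holds for $A$.

Let $\Phi(u)=u^\top A^{-1}u/u^\top B^{-1}u$. Then $\Phi(u^*)=1/\lambda_1$, and expanding $B^{-1}u$ in generalized eigenvectors gives
$$
\lambda_1\Phi(u)\ge1+(\lambda_1/\lambda_2-1)\sin^2\angle(u,u^*)\ge1+2\Delta\sin^2\angle(u,u^*).
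$$
Since $u^*$ is feasible,
$$
\lambda_1\Phi(\hat u)\le\Big(\frac{1+\epsilon_q}{1-\epsilon_q}\Big)^2+o_P(1)=1+\frac{4\epsilon_q}{(1-\epsilon_q)^2}+o_P(1).
$$
Combining the last two displays gives the result. ∎
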